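\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newcommand{\td}{\mathbb{T}^{d}}
\newcommand{\rd}{\mathbb{R}^{d}}
\newcommand{\zd}{\mathbb{Z}^{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HN}{\overline{\mathcal{H}}_N}
\newcommand{\vp}{\varphi_{N,\lambda}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Sharp rates for the Markov chain approximation\\ of effective Hamiltonians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the approximation of stationary and weak KAM Hamilton-Jacobi equations on the $d$-dimensional torus by continuous time Markov decision problems on a lattice with step $1/N$. The Lagrangian is continuous, and convex and superlinear in the velocity. Averboukh bounded the error in the effective Hamiltonian by $O(N^{-1/2})$ for Lagrangians that are continuously differentiable in the position. We show that this error is in fact $o(N^{-1/2})$. If the Lagrangian has H\"older smoothness $s\in(0,2]$ in the position and $r\in[1,2]$ in the velocity (jointly when $s=r=2$), the error is $O(N^{-rs/(r+s)})$, and this order is attained for every $d\geq2$. For the stationary equation with discount factor $\lambda\leq 1$, we give a bound that is optimal in the worst case in both $N$ and $\lambda$, provided that $d\geq2$ and $(s,r)\neq(2,2)$. We also compute the coefficient of $1/N$ in the error for Tonelli Lagrangians that have a unique Mather measure and a weak KAM solution of class $C^2$ near the Aubry set.

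\medskip
\noindent\textbf{MSC Classification (2020):} 49L25, 37J51, 60J28, 65M15, 93E20.
\end{abstract}

\section{Introduction}
\paragraph{Overview of the main results.}
Let $L(x,v)$ be a continuous Lagrangian on the torus $\td$ that is convex and superlinear in $v$, and let $H$ be its Legendre transform. We consider the stationary Hamilton-Jacobi equation
\begin{equation}\label{eq:HJ}
\lambda u_\lambda+H(x,-\nabla u_\lambda)=0
\end{equation}
and the weak KAM equation
\begin{equation}\label{eq:KAM}
H(x,-\nabla u)=\bar H .
\end{equation}
The latter is solvable for exactly one number $\bar H$, the effective Hamiltonian.

In \cite{Av}, Averboukh replaced the motion with velocity $v$ by a Markov chain on a lattice with step $h=N^{-1}$. For each $i$, this chain jumps by $h\operatorname{sgn}(v_i)e_i$ at the rate $N|v_i|$. The resulting Markov decision problems define a discounted value $\vp$ and a lattice effective Hamiltonian $\HN$. Assuming that $L_x$ is continuous, he proved that
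\begin{equation}\label{eq:old}
|u_\lambda-\vp|\leq C\lambda^{-3/2}N^{-1/2},\qquad |\bar H-\HN|\leq CN^{-1/2}
\end{equation}
(see \cite[Theorems 5.1 and 7.1]{Av}). Our aim is to find the true size of these errors.

The main result concerns the effective Hamiltonian. Suppose that $L$ has smoothness $s\in(0,2]$ in $x$ and $r\in[1,2]$ in $v$. We use the H\"older scale in which $1$ means Lipschitz and $2$ means $C^{1,1}$, and for $s=r=2$ we require joint smoothness. Then (Theorem~\ref{th:eff})
\begin{equation}\label{eq:new}
|\bar H-\HN|\leq CN^{-\theta},\qquad\text{where}\quad \frac1\theta=\frac1s+\frac1r .
\end{equation}
For $d\geq 2$ and each pair $(s,r)$, one explicit Lagrangian attains this order for all large $N$ (Theorem~\ref{th:sharp}). A convex Lagrangian always has smoothness $r=1$. So the rate is $N^{-2/3}$ as soon as $L$ is $C^{1,1}$ in $x$, even if $H$ is not strictly convex. For every $C^2$ Lagrangian the rate is $N^{-1}$. Under the assumptions of \cite{Av} alone, the error is $o(N^{-1/2})$. Thus, no Lagrangian covered by \eqref{eq:old} attains the second bound there.

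For the stationary equation with $\lambda\in(0,1]$ and $r<2$, the same smoothness assumptions give (Theorem~\ref{th:stat})
\begin{equation}\label{eq:new_stat}
|u_\lambda-\vp|\leq C\big(\lambda^{-1}N^{-\theta}+\lambda^{r/2-1}N^{-r/2}\big).
\end{equation}
For $r=2$, the last term becomes $N^{-1}\log(N+1)$. If $d\geq 2$ and $(s,r)\neq(2,2)$, this is the order of the worst-case error in both parameters. For $s=r=2$, we show that the first term is necessary, but we do not prove this for the logarithmic term.

Finally, let $L$ be a Tonelli Lagrangian with a unique Mather measure $\mu$, and let $u$ be $C^2$ near the Aubry set. Then $N(\bar H-\HN)$ converges to $\frac12\int\sum_i|v_i|\,\partial^2_{x_i}u\,d\mu$ (Theorem~\ref{th:first}).

The exponent $\theta$ has a simple origin. In \cite{Av}, the chain and the curve compared with it use the same control, so they drift apart. We let the controls differ. The positions can then be kept at a distance of order $\delta$ for all time, at the price of a velocity mismatch of order $h/\delta$. Both discrepancies are constructed to have mean exactly zero. Therefore, they cost at most a multiple of $\delta^s+(h/\delta)^r$ per unit time, and it remains to choose $\delta$.

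\paragraph{Literature overview.}
The order $h^{1/2}$ for monotone schemes goes back to Crandall and Lions \cite{CL}. Error estimates for approximations of effective Hamiltonians were developed in \cite{ACC,CCG}. The results closest to ours are \eqref{eq:old} and Soga's estimate of the same order for discrete time random walks \cite{Soga}. For fully discrete Lax-Oleinik schemes with time step $\Delta t$, the papers \cite{BFZ,CM} give the error $O(\Delta t+h/\Delta t)$ in the Tonelli setting, which is at best $O(h^{1/2})$.

More is known about the approximation by a viscosity term $\varepsilon\Delta$. Tu and Zhang \cite{TZ} obtained a first order rate for the ergodic constant of smooth uniformly convex Hamiltonians. For solutions of uniformly convex equations, the rate $\varepsilon|\log\varepsilon|$ is due to Chaintron and Daudin \cite{CD} and to Cirant and Goffi \cite{CG}. Small discount factors are considered in \cite{WZ}. For the Cauchy problem with $L=|v|^r/r$, $1<r<2$, Calderon, Chen, Chen, Park and Qi \cite{CCCPQ} proved the sharp bound $\varepsilon^{r/2}t^{1-r/2}$. The second term in \eqref{eq:new_stat} and its logarithmic version are lattice counterparts of these estimates for solutions. To our knowledge, the two-parameter exponent $\theta$ and its optimality are new.

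Several of our tools have precedents. Smoothing a subsolution of a convex equation is a standard step in error analysis \cite{Kr,BJ}. Gaussian smoothing with variance proportional to time is applied to the action in \cite{CCCPQ}. The a priori bounds on the lattice are those of \cite{Av}. Theorem~\ref{th:first} is an analog of the first order asymptotics used in selection problems \cite{Bessi,AIPS,Soga2}. Its proof relies on Bernard's $C^{1,1}$ subsolutions \cite{Be}, which also give another route to the bound $O(N^{-1})$ in the Tonelli case.

\paragraph{Organization of the paper.}
Section~\ref{sect:prel} contains the assumptions and introduces a modulus that measures the regularity of $L$. The Markov chain and the lattice equations are described in Section~\ref{sect:markov}. Section~\ref{sect:stat} treats the stationary equation, and Section~\ref{sect:eff} treats the effective Hamiltonian. The lower bounds are proved in Section~\ref{sect:sharp}.

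\section{Preliminaries}\label{sect:prel}
\subsection{General notation and assumptions}
Functions on $\td\triangleq\rd/\zd$ are identified with periodic functions on $\rd$. Velocities are columns, gradients are rows, and $e_1,\dots,e_d$ is the standard basis. For a random vector $Z$, we write $\|Z\|\triangleq(\E|Z|^2)^{1/2}$. The following conditions are in force throughout:
\begin{enumerate}[label=(L\arabic*)]
\item $L:\td\times\rd\to\mathbb R$ is continuous;
\item $L$ is convex in $v$;
\item for every $a\geq0$, there is a number $g(a)$ such that $L(x,v)\geq a|v|+g(a)$.
\end{enumerate}
The Hamiltonian is $H(x,p)\triangleq\max_v[pv-L(x,v)]$. Fix $\ell\geq\max_{x,|v|\leq1}|L(x,v)|$ and put
\[
c_0\triangleq\ell-g(0),\qquad c_1\triangleq\sqrt d\,c_0,\qquad c_2\triangleq\ell-g(c_1+1),\qquad R\triangleq c_2+2 .
\]
By (L3),
\begin{equation}\label{eq:speed}
L(x,v)\leq\ell+c_1|v|\quad\text{implies}\quad|v|\leq c_2 .
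\end{equation}
A constant is called \emph{structural} if it depends only on $d$, $g$ and $\ell$. The letters $C$ and $c$ denote positive constants that may change from line to line. They never depend on $N$ or $\lambda$.

\subsection{Stationary Hamilton-Jacobi and weak KAM equations}
We use the following classical facts \cite{BC,BGH,LPV}. Equation \eqref{eq:HJ} has a unique viscosity solution. It is Lipschitz continuous, and
\begin{equation}\label{eq:value}
u_\lambda(z)=\min\Big\{\int_0^\infty e^{-\lambda t}L(x(t),\dot x(t))\,dt:\ x(0)=z\Big\},
\end{equation}
the minimum being attained among locally absolutely continuous curves. Moreover, $-\lambda u_\lambda\to\bar H$ uniformly as $\lambda\to0$.

Formula \eqref{eq:value} gives $g(0)\leq\lambda u_\lambda\leq\ell$. At each point of differentiability,
\begin{equation}\label{eq:sub_u}
\lambda u_\lambda(x)-\nabla u_\lambda(x)v\leq L(x,v)\quad\text{for all }v\in\rd .
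\end{equation}
Taking unit vectors $v$, we see that $u_\lambda$ is $c_0$-Lipschitz. Along a minimizer, dynamic programming yields $L(x,\dot x)=\lambda u_\lambda(x)-\frac{d}{dt}u_\lambda(x)\leq\ell+c_0|\dot x|$ almost everywhere. Hence, by \eqref{eq:speed}, minimizers satisfy $|\dot x|\leq c_2$.

\subsection{The Jensen modulus of the Lagrangian}
\begin{definition}
For $\delta,\eta\geq0$, set
\[
\omega(\delta,\eta)\triangleq\sup\big\{\E L(x+Z,v+W)-L(x,v)\big\}.
\]
The supremum is taken over all $x,v\in\rd$ and all random vectors $Z,W$, not necessarily independent, such that
\[
\E Z=\E W=0,\qquad\|Z\|\leq\delta,\qquad\|W\|\leq\eta,\qquad|v+W|\leq R\ \text{ a.s.}
\]
Given $s\in(0,2]$ and $r\in[1,2]$, we say that $L$ is \emph{of type $(s,r)$} with constant $M$ if
\[
\omega(\delta,\eta)\leq M(\delta^s+\eta^r)\quad\text{for all }\delta,\eta\geq 0.
\]
In this case, we write $\theta\triangleq rs/(r+s)$.
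\end{definition}

The function $\omega$ is bounded, nonnegative and nondecreasing in each variable. Note that $\theta\leq1$.

We say that a function has \emph{smoothness} $s\in(0,1]$ if it is $s$-H\"older continuous. It has smoothness $s\in(1,2]$ if its gradient is $(s-1)$-H\"older continuous. When this is said of $L$ with respect to one variable, the H\"older constant is assumed to be uniform for $x\in\td$ and $v$ in bounded sets. By convexity, $L$ always has smoothness $1$ in $v$. In particular, for some $K$ depending on $L$,
\begin{equation}\label{eq:lip_v}
\omega(\delta,\eta)\leq\omega(\delta,0)+K\eta .
\end{equation}

\begin{lemma}\label{lm:type}
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $L$ has smoothness $s$ in $x$ and $r$ in $v$, where $(s,r)\neq(2,2)$, then $L$ is of type $(s,r)$.
\item If $L-M(|x|^2+|v|^2)$ is concave on $\rd\times\{|v|\leq R\}$ for some $M$, then $L$ is of type $(2,2)$. This holds whenever $L$ is locally $C^{1,1}$.
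\item If $L_x$ exists and is continuous, then
\[
\rho_N\triangleq\inf_{\delta\geq1/N}\Big[\omega(\delta,0)+\frac1{N\delta}\Big]=o(N^{-1/2}).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) If $f$ has smoothness $s$ and $\E Z=0$, then $\E f(x+Z)-f(x)\leq C\E|Z|^s\leq C\|Z\|^s$. We apply this to each variable of $L$. It then remains to show that the mixed difference
\[
D(z,w)\triangleq L(x+z,v+w)-L(x+z,v)-L(x,v+w)+L(x,v)
\]
satisfies $|D(z,w)|\leq C(|z|^s+|w|^r)$ when $|v|,|v+w|\leq R$. This is immediate if $s\leq1$ or $r=1$. Since $D$ is bounded, it also holds if $|z|>1$ or $|w|>1$.

Let $s,r>1$. For $t\in(0,1]$, put $m(t)\triangleq t^{-1}\sup\{|D(z,w)|:|z|^s\leq t,\ |w|^r\leq t\}$. Set $a=2^{1/s}$ and $b=2^{1/r}$. If $|z|^s,|w|^r\leq t\leq1/2$, Taylor's formula gives
\[
|D(az,bw)-aD(z,bw)|\leq C|z|^s,\qquad|D(z,bw)-bD(z,w)|\leq C|w|^r .
\]
Therefore, $m(t)\leq\frac2{ab}m(2t)+C$. Here $ab>2$, because $(s,r)\neq(2,2)$. As $m$ is bounded on $[1/2,1]$, it is bounded on $(0,1]$, uniformly in $x$ and $|v|\leq R$.

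(ii) This is Jensen's inequality.

(iii) Let $\epsilon\in(0,1)$. For $|v|\leq R$, the function $L_x$ is bounded and uniformly continuous. Hence $L(x+z,v)-L(x,v)-L_x(x,v)z\leq\epsilon|z|+C_\epsilon|z|^2$, and so $\omega(\delta,0)\leq\epsilon\delta+C_\epsilon\delta^2$. The choice $\delta=(\epsilon N)^{-1/2}$ gives $\limsup_N N^{1/2}\rho_N\leq2\sqrt\epsilon$.
\end{proof}

The velocity perturbations used below are not uniformly bounded. To deal with them, we introduce
\[
\widehat L(x,v)\triangleq\min_{v'\in\rd}\big[L(x,v')+c_1|v-v'|\big].
\]
This is the largest minorant of $L$ that is $c_1$-Lipschitz in $v$. In particular, \eqref{eq:sub_u} remains true with $\widehat L$ in place of $L$.

\begin{lemma}\label{lm:average}
Let $|v|\leq c_2$, $\delta>0$, $\eta\in(0,1]$ and $k\geq1$. If $\E Z=\E W=0$, $\|Z\|\leq k\delta$ and $\|W\|\leq k\eta$, then
\[
\E\widehat L(x+Z,v+W)\leq L(x,v)+(1+c_1R^2)k^2\omega(\delta,\eta).
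\]
\end{lemma}
\begin{proof}
Multiply a pair $(Z,W)$ from the definition of $\omega$ by an independent variable that equals $1$ with probability $k^{-2}$ and $0$ otherwise. Both norms are divided by $k$, and the quantity to be maximized is divided by $k^2$. Thus, for all arguments and all $k\geq 1$,
\begin{equation}\label{eq:scaling}
\omega(k\delta,k\eta)\leq k^2\omega(\delta,\eta).
\end{equation}
Taking $v=0$, $Z=0$ and $W=\pm Re_1$ with equal probabilities, we get
\[
\omega(0,R)\geq(c_1+1)R+g(c_1+1)-\ell\geq R-c_2=2 .
\]
Together with \eqref{eq:scaling}, this yields $2\eta^2\leq R^2\omega(\delta,\eta)$.

Now let $Z,W$ be as in the statement. Put $W'\triangleq W\mathbf 1_{|W|\leq1}-\E[W\mathbf 1_{|W|\leq1}]$. Then $\E W'=0$, $\|W'\|\leq k\eta$ and $|v+W'|\leq R$. Since $\E W=0$, we also have
\[
\E|W-W'|\leq2\E\big[|W|\mathbf 1_{|W|>1}\big]\leq2k^2\eta^2\leq k^2R^2\omega(\delta,\eta).
\]
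Take expectations in the inequality $\widehat L(x+Z,v+W)\leq L(x+Z,v+W')+c_1|W-W'|$ and use \eqref{eq:scaling}.
\end{proof}

\section{Controlled continuous time Markov chain}\label{sect:markov}
\subsection{Finite differences and feedback strategies}
Let $h\triangleq N^{-1}$ and $\Lambda_N\triangleq(h\zd)/\zd$. For a function $\phi$ on $h\zd$ or on $\Lambda_N$, put
\[
\Delta_N\phi(x)\cdot v\triangleq\sum_{i=1}^d|v_i|\,\frac{\phi(x+h\operatorname{sgn}(v_i)e_i)-\phi(x)}h .
\]
This is the generator of the chain with control $v$. A feedback strategy $\pi(t,x)$, measurable in $t$, produces the Markov chain $X$ with generator $\Delta_N\phi(x)\cdot\pi(t,x)$.

Suppose that $X$ starts at $z$ and, up to time $T$, stays in a finite set on which $\pi$ is bounded. If $\phi(t,x)$ is Lipschitz in $t$, the Kolmogorov equation gives
\begin{equation}\label{eq:kolm}
\frac d{dt}\E\phi(t,X_t)=\E\big[(\partial_t\phi+\Delta_N\phi\cdot\pi)(t,X_t)\big]\quad\text{for a.e. }t\in[0,T].
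\end{equation}
Consequently,
\begin{equation}\label{eq:dynkin}
\phi(0,z)=e^{-\lambda T}\E\phi(T,X_T)+\int_0^Te^{-\lambda t}\,\E\big[(\lambda\phi-\partial_t\phi-\Delta_N\phi\cdot\pi)(t,X_t)\big]dt .
\end{equation}

\subsection{Equations on the lattice}
Set $\mathcal H_N[\phi](x)\triangleq\max_v[-\Delta_N\phi(x)\cdot v-L(x,v)]$. The lattice equations of \cite{Av} are
\begin{align}
\lambda\vp+\mathcal H_N[\vp]&=0\quad\text{on }\Lambda_N,\label{eq:HJN}\\
\mathcal H_N[\varphi_N]&=\HN\quad\text{on }\Lambda_N.\label{eq:KAMN}
\end{align}
A subsolution (supersolution) of \eqref{eq:HJN} is a function for which the left-hand side is nonpositive (nonnegative). The facts below are essentially contained in \cite[Sections 4--7]{Av}. We include a proof because we do not assume that $L_x$ exists.

\begin{proposition}\label{prop:lattice}
Every subsolution of \eqref{eq:HJN} lies below every supersolution, and \eqref{eq:HJN} has a unique solution. Equation \eqref{eq:KAMN} is solvable for exactly one number $\HN$, and $-\lambda\vp\to\HN$ as $\lambda\to0$. All maximizers in $\mathcal H_N[\vp]$ and $\mathcal H_N[\varphi_N]$ satisfy $|v|\leq c_2$. Moreover,
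\begin{equation}\label{eq:sub_phi}
\lambda\vp(x)-\Delta_N\vp(x)\cdot v\leq\widehat L(x,v)\quad\text{for all }x\in\Lambda_N,\ v\in\rd .
\end{equation}
\end{proposition}
\begin{proof}
If $\phi-\psi$ is maximal at $x$, then $\mathcal H_N[\phi](x)\geq\mathcal H_N[\psi](x)$. This proves the comparison principle and the uniqueness of $\HN$. The constants $g(0)/\lambda$ and $\ell/\lambda$ are a subsolution and a supersolution. By the same monotonicity and the continuity of $\mathcal H_N$, the supremum of all subsolutions is a subsolution. It is a solution, since otherwise it could be increased at one point. Thus $\vp$ exists, and $g(0)\leq\lambda\vp\leq\ell$.

Taking $v=\pm e_i$ in \eqref{eq:HJN}, we find that $\vp(x)-\vp(x\pm he_i)\leq c_0h$ for every $x$. So the values at neighboring points differ by at most $c_0h$, and the map $v\mapsto\Delta_N\vp(x)\cdot v$ is $c_1$-Lipschitz. This gives \eqref{eq:sub_phi}. A maximizer satisfies $L(x,v)=\lambda\vp-\Delta_N\vp\cdot v\leq\ell+c_1|v|$, so \eqref{eq:speed} applies.

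The pairs $(\vp-\vp(0),-\lambda\vp(0))$ are bounded, and each of their limit points as $\lambda\to0$ solves \eqref{eq:KAMN}. Hence $-\lambda\vp\to\HN$ and $g(0)\leq-\HN\leq\ell$. The bound for the maximizers in \eqref{eq:KAMN} now follows as above.
\end{proof}

\section{Approximation of the stationary equation}\label{sect:stat}
Put
\[
\gamma_r(N,\lambda)\triangleq
\begin{cases}
\lambda^{r/2-1}N^{-r/2},&1\leq r<2,\\
N^{-1}\log(N+1),&r=2.
\end{cases}
\]

\begin{theorem}\label{th:stat}
Let $\lambda\in(0,1]$, $N\geq1$ and $z\in\Lambda_N$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $L$ is of type $(s,r)$ with constant $M$, then
\[
-C\lambda^{-1}N^{-\theta}\leq u_\lambda(z)-\vp(z)\leq C\big(\lambda^{-1}N^{-\theta}+\gamma_r(N,\lambda)\big),
\]
where $C$ depends only on $d,g,\ell,M$ and $r$.
\item If $L_x$ is continuous, then
\[
|u_\lambda(z)-\vp(z)|\leq C\big(\lambda^{-1}\rho_N+\lambda^{-1/2}N^{-1/2}\big),
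\]
where $C$ depends only on $L$, and $\rho_N=o(N^{-1/2})$ does not depend on $\lambda$.
\end{enumerate}
\end{theorem}

We prove the two sides in separate lemmas, which require only (L1)--(L3). In the first one, a linear feedback keeps the chain near an optimal curve.

\begin{lemma}\label{lm:track}
There is a structural constant $C$ such that, for all $\lambda>0$, $\delta\geq h$ and $z\in\Lambda_N$,
\[
\vp(z)-u_\lambda(z)\leq C\lambda^{-1}\omega(\delta,h/\delta).
\]
\end{lemma}
\begin{proof}
Let $x(\cdot)$ be a minimizer in \eqref{eq:value}, lifted to $\rd$. Put $\tau\triangleq\delta^2/h$. Let $X$ be the chain on $h\zd$ that starts at $x(0)$ and uses the strategy
\[
\pi(t,y)\triangleq\dot x(t)-\tau^{-1}(y-x(t)).
\]
Recall that $|\dot x|\leq c_2$. On a bounded time interval, $\pi_i(t,y)$ and $y_i$ have opposite signs once $|y_i|$ is large. So the chain stays in a finite set there, and \eqref{eq:kolm} applies.

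Let $Z_t\triangleq X_t-x(t)$. By \eqref{eq:kolm}, $\frac d{dt}\E Z_t=-\tau^{-1}\E Z_t$, whence $\E Z_t=0$. Furthermore,
\begin{align*}
\frac d{dt}\|Z_t\|^2&=-\frac2\tau\|Z_t\|^2+h\,\E\sum_{i=1}^d|\pi_i(t,X_t)|\\
&\leq-\frac2\tau\|Z_t\|^2+h\sqrt d\Big(c_2+\frac{\|Z_t\|}\tau\Big)
\leq-\frac1\tau\|Z_t\|^2+h\sqrt d\,c_2+\frac{dh^2}{4\tau}.
\end{align*}
It follows that $\|Z_t\|^2\leq\sqrt d\,c_2\delta^2+dh^2/4\leq k^2\delta^2$ for all $t$, with a structural $k\geq1$. The vector $W_t\triangleq-Z_t/\tau$ has mean zero, and $\|W_t\|\leq kh/\delta$. By \eqref{eq:sub_phi} and Lemma~\ref{lm:average},
\begin{align*}
\E\big[\lambda\vp(X_t)-\Delta_N\vp(X_t)\cdot\pi(t,X_t)\big]
&\leq\E\widehat L(x(t)+Z_t,\dot x(t)+W_t)\\
&\leq L(x(t),\dot x(t))+C\omega(\delta,h/\delta).
\end{align*}
Insert this into \eqref{eq:dynkin} with $\phi=\vp$, and let $T\to\infty$.
\end{proof}

For the other side, we smooth $u_\lambda$ by a Gaussian kernel. The finite differences of the smoothed function will be written exactly as an average of derivatives of $u_\lambda$ along a perturbed velocity.

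\begin{lemma}\label{lm:smooth}
Let $\delta\geq h$ and $\sigma(t)\triangleq\min\{\sqrt{h^2+ht},\delta\}$. There is a structural constant $C$ such that, for all $\lambda>0$ and $z\in\Lambda_N$,
\[
u_\lambda(z)-\vp(z)\leq c_1h+C\int_0^\infty e^{-\lambda t}\omega\big(\sigma(t),h/\sigma(t)\big)\,dt .
\]
\end{lemma}
\begin{proof}
Let $\zeta$ be a standard Gaussian vector in $\rd$, and put $\phi(t,x)\triangleq\E u_\lambda(x+\sigma(t)\zeta)$. Fix a time $t$ at which $\sigma$ is differentiable, and write $\sigma=\sigma(t)$, $\eta=h/\sigma$. Then $0\leq\dot\sigma\leq\eta\leq1$. Fix also $v$ with $|v|\leq c_2$, and choose $\epsilon_i\in\{-1,1\}$ such that $v_i=\epsilon_i|v_i|$. We have
\[
\Delta_N\phi(t,x)\cdot v=\sum_{i=1}^dv_i\int_0^1\partial_{x_i}\phi(t,x+ah\epsilon_ie_i)\,da .
\]
Moving the shift onto the Gaussian density, we obtain
\[
\Delta_N\phi(t,x)\cdot v=\sum_{i=1}^dv_i\,\E\big[\partial_{x_i}u_\lambda(x+\sigma\zeta)J_i\big],\qquad
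J_i\triangleq\int_0^1e^{a\eta\epsilon_i\zeta_i-a^2\eta^2/2}\,da .
\]
Here $\E J_i=1$ and $\E(J_i-1)^2\leq e^{\eta^2}-1\leq2\eta^2$. In addition, $\partial_t\phi=\dot\sigma\,\E[\nabla u_\lambda(x+\sigma\zeta)\zeta]$. Therefore,
\[
\partial_t\phi+\Delta_N\phi\cdot v=\E\big[\nabla u_\lambda(x+\sigma\zeta)(v+W)\big],\qquad W_i\triangleq v_i(J_i-1)+\dot\sigma\zeta_i .
\]
The vector $W$ has mean zero, and $\|W\|\leq(\sqrt2c_2+\sqrt d)\eta$. Almost surely, $u_\lambda$ is differentiable at $x+\sigma\zeta$. So \eqref{eq:sub_u} with $\widehat L$ and Lemma~\ref{lm:average} give
\[
\lambda\phi-\partial_t\phi-\Delta_N\phi\cdot v\leq\E\widehat L(x+\sigma\zeta,v+W)\leq L(x,v)+C\omega(\sigma,\eta).
\]

For $x\in\Lambda_N$, let $\pi^*(x)$ be a maximizer in $\mathcal H_N[\vp](x)$. Then $|\pi^*|\leq c_2$ and $\lambda\vp-\Delta_N\vp\cdot\pi^*=L(x,\pi^*)$. Hence the bounded function $f\triangleq\phi-\vp$ satisfies
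\[
\lambda f-\partial_tf-\Delta_Nf\cdot\pi^*\leq C\omega\big(\sigma(t),h/\sigma(t)\big).
\]
Apply \eqref{eq:dynkin} to $f$ and to the chain on $\Lambda_N$ produced by $\pi^*$, and let $T\to\infty$. The claim follows, since $|\phi(0,z)-u_\lambda(z)|\leq c_0h\,\E|\zeta|\leq c_1h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:stat}]
The function $\sigma$ of Lemma~\ref{lm:smooth} satisfies
\begin{equation}\label{eq:sigma}
\sigma(t)\leq\delta,\qquad h/\sigma(t)=\max\big\{h/\delta,\ (1+Nt)^{-1/2}\big\}.
\end{equation}

(i) Take $\delta=h^{r/(r+s)}\geq h$, so that $\delta^s=(h/\delta)^r=h^\theta$. Lemma~\ref{lm:track} gives the left inequality. By Lemma~\ref{lm:smooth} and \eqref{eq:sigma},
\[
u_\lambda(z)-\vp(z)\leq c_1h+C\lambda^{-1}h^\theta+C\int_0^\infty e^{-\lambda t}(1+Nt)^{-r/2}dt .
\]
For $r<2$, the integral is at most $\Gamma(1-r/2)\lambda^{r/2-1}N^{-r/2}$. For $r=2$, splitting it at $t=1$ gives the bound $h\log(N+1)+h/\lambda$. It remains to note that $h\leq h/\lambda\leq h^\theta/\lambda$.

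(ii) By \eqref{eq:lip_v}, \eqref{eq:sigma} and the two lemmas, for every $\delta\geq h$,
\[
|u_\lambda(z)-\vp(z)|\leq c_1h+C\lambda^{-1}\big[\omega(\delta,0)+h/\delta\big]+C(\lambda N)^{-1/2}.
\]
The first term is absorbed by the last one. Take the infimum over $\delta$ and use Lemma~\ref{lm:type}(iii).
\end{proof}

\section{Approximation of the effective Hamiltonian}\label{sect:eff}
\subsection{Rate of convergence}
\begin{theorem}\label{th:eff}
Under \textup{(L1)--(L3)}, there is a structural constant $C$ such that, for every $N\geq 1$,
\begin{equation}\label{eq:main}
|\bar H-\HN|\leq C\inf_{\delta\geq1/N}\omega\Big(\delta,\frac1{N\delta}\Big).
\end{equation}
In particular:
\begin{enumerate}[label=\textup{(\roman*)}]
\item if $L$ is of type $(s,r)$ with constant $M$, then $|\bar H-\HN|\leq2CMN^{-rs/(r+s)}$;
\item if $L_x$ is continuous, then $|\bar H-\HN|=o(N^{-1/2})$.
\end{enumerate}
\end{theorem}
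\begin{proof}
Fix $N$ and $\delta\geq h$. Multiply the inequalities of Lemmas~\ref{lm:track} and~\ref{lm:smooth} by $\lambda$, and let $\lambda\to0$. The left-hand sides tend to $\bar H-\HN$ and $\HN-\bar H$, respectively. Since $\omega$ is bounded and $\sigma(t)=\delta$ for large $t$, both right-hand sides tend to $C\omega(\delta,h/\delta)$. This proves \eqref{eq:main}. For (i), take $\delta=h^{r/(r+s)}$. For (ii), use \eqref{eq:lip_v} and Lemma~\ref{lm:type}(iii).
\end{proof}

\subsection{The first order term}
In this subsection, $L$ is a Tonelli Lagrangian, that is, $L\in C^2$ and $L_{vv}$ is positive definite. Theorem~\ref{th:eff} shows that the sequence $N(\bar H-\HN)$ is bounded. To identify its limit, we need the following facts. Below, $u$ is a viscosity solution of \eqref{eq:KAM}, and $\mathcal A\subset\td$ is the projected Aubry set.
\begin{itemize}
\item A probability $\nu$ on $\td\times\rd$ with finite first moment is holonomic if $\int\nabla\phi(x)v\,d\nu=0$ for all $\phi\in C^1(\td)$. The minimum of $\int L\,d\nu$ over such measures is $-\bar H$, and the minimizers are the Mather measures \cite{Mane,Fathi}.
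\item The function $u$ is semiconcave with a linear modulus. From each point starts a Lipschitz curve such that $u(x(0))-u(x(T))=\int_0^T(L(x,\dot x)+\bar H)\,dt$ for all $T>0$ \cite{Fathi}. Such a curve is called calibrated.
\item There exists $f\in C^{1,1}(\td)$ such that $H(x,-\nabla f)\leq\bar H$, with strict inequality outside $\mathcal A$ \cite{Be}.
\end{itemize}

\begin{theorem}\label{th:first}
Let $L$ be a Tonelli Lagrangian with a unique Mather measure $\mu$. Suppose that $u$ is of class $C^2$ in a neighborhood of $\mathcal A$. Then
\[
\HN=\bar H-\frac\kappa N+o\Big(\frac1N\Big),\qquad\kappa\triangleq\frac12\int\sum_{i=1}^d|v_i|\,\partial_{x_i}^2u(x)\,\mu(d(x,v)).
\]
In particular, $2\overline{\mathcal H}_{2N}-\HN=\bar H+o(N^{-1})$.
\end{theorem}
\begin{proof}
We first construct a $C^{1,1}$ subsolution that coincides with $u$ near the support of $\mu$. Normalize $f$ so that $\min(u-f)=0$, and put $S\triangleq\{u=f\}$. The supersolution property of $u$ gives $H(x,-\nabla f)\geq\bar H$ on $S$, so $S\subset\mathcal A$. The function $u-f$ does not increase along calibrated curves. Hence a calibrated curve that starts in $S$ stays there. Its occupation measures accumulate at a holonomic measure with action $-\bar H$. Thus $\mu$ is concentrated on $S\times\rd$.

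Choose $b>0$ such that $u$ is $C^2$ near $\{u-f\leq b\}$. Let $\chi$ be smooth, with $0\leq\chi'\leq1$, $\chi(t)=t$ near $0$, and $\chi$ constant on $[b/2,\infty)$. The function $\tilde f\triangleq f+\chi(u-f)$ is $C^{1,1}$ and equals $u$ near $S$. At each point, its gradient is either $\nabla f$ or a convex combination of $\nabla f$ and $\nabla u$. Therefore,
\begin{equation}\label{eq:tilde}
L(x,v)+\bar H+\nabla\tilde f(x)v\geq0\quad\text{for all }x,v .
\end{equation}

Next, let $\pi_N:\Lambda_N\to\rd$ be uniformly bounded strategies. Denote by $\nu_N$ the image of a stationary distribution of the corresponding chain under the map $x\mapsto(x,\pi_N(x))$. Then
\begin{equation}\label{eq:holon}
\int\Delta_N\phi(x)\cdot v\,d\nu_N=0\quad\text{for every }\phi:\Lambda_N\to\mathbb R .
\end{equation}
All narrow limit points of $\nu_N$ are therefore holonomic. So $\nu_N\to\mu$ whenever $\limsup_N\int L\,d\nu_N\leq-\bar H$. Taking $\phi=\varphi_N$ in \eqref{eq:holon}, we also get $\int L\,d\nu_N\geq-\HN$, with equality if $\pi_N$ is a maximizer in \eqref{eq:KAMN}.

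For such a maximizer, $\nu_N\to\mu$ by Theorem~\ref{th:eff}. From \eqref{eq:holon} and \eqref{eq:tilde},
\[
N(\bar H-\HN)=N\int\big(L+\bar H+\Delta_N\tilde f\cdot v\big)d\nu_N\geq\int N\big(\Delta_N\tilde f\cdot v-\nabla\tilde f\,v\big)d\nu_N .
\]
For bounded $v$, the last integrand is bounded. For $x$ near $S$, it converges uniformly to $q(x,v)\triangleq\frac12\sum_i|v_i|\partial^2_{x_i}u(x)$. The mass of $\nu_N$ outside any neighborhood of $S$ tends to zero. Hence $\liminf_NN(\bar H-\HN)\geq\kappa$.

For the converse, let $p(x)$ be a limit of gradients of $u$ at points tending to $x$. It is a supergradient of $u$ at $x$, and $H(x,-p(x))=\bar H$. Now choose $\pi_N(x)$ so that $L(x,\pi_N(x))+\bar H+p(x)\pi_N(x)=0$. These strategies are uniformly bounded by (L3), and
\[
N(\bar H-\HN)\leq N\int(L+\bar H)\,d\nu_N=\int N\big(\Delta_Nu(x)\cdot v-p(x)v\big)d\nu_N .
\]
By semiconcavity, the last integrand is bounded from above. In particular, $\int L\,d\nu_N\leq-\bar H+C/N$, and again $\nu_N\to\mu$. The integrand converges uniformly to $q$ near $S$, so $\limsup_NN(\bar H-\HN)\leq\kappa$.
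\end{proof}

\section{Sharpness of the rates}\label{sect:sharp}
\begin{theorem}\label{th:sharp}
Let $d\geq2$, $s\in(0,2]$ and $r\in[1,2]$. There exist $c>0$, $N_0$ and data $g,\ell,M$, depending only on $d,s,r$, with the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item There is a Lagrangian of type $(s,r)$ such that $\bar H-\HN\geq cN^{-\theta}$ for all $N\geq N_0$.
\item Let $(s,r)\neq(2,2)$. For every $N\geq N_0$ and $\lambda\in(0,1]$, there is a Lagrangian of type $(s,r)$ with the data $g,\ell,M$ such that
\[
|u_\lambda(0)-\vp(0)|\geq c\big(\lambda^{-1}N^{-\theta}+\gamma_r(N,\lambda)\big).
\]
For $s=r=2$, the same holds without the term $\gamma_r$.
\end{enumerate}
All these Lagrangians have smoothness $s$ in $x$ and $r$ in $v$.
\end{theorem}

In our examples, the cost forces a motion along the diagonal $e_2-e_1$. The chain cannot follow this direction without fluctuating across it. We use the notation
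\[
y\triangleq x_1+x_2,\qquad w\triangleq v_1+v_2,\qquad B(v)\triangleq(v_2-1)^2+\sum_{i\geq3}v_i^2,
\]
and the scales
\[
\delta\triangleq h^{r/(r+s)},\qquad\eta\triangleq h/\delta,\qquad\varepsilon\triangleq h^\theta=\delta^s=\eta^r,\qquad\tau\triangleq\delta^2/h=N^{(s-r)/(s+r)}.
\]
In this section, constants and the meaning of ``large $N$'' depend only on $d,s,r$.

\begin{lemma}\label{lm:ex1}
Let
\begin{equation}\label{eq:ex1}
L(x,v)\triangleq|\sin\pi y|^s+|w|^r+w^2+B(v).
\end{equation}
Then $u_\lambda(0)=0$ and $\bar H=0$. If $N$ is large and $\lambda\tau\leq1$, then $\lambda\vp(0)\geq c\varepsilon$.
\end{lemma}
\begin{proof}
The Lagrangian is nonnegative and vanishes along the curve $x(t)=t(e_2-e_1)$. This proves the first claim.

Fix an even function $\Phi\in C^2(\mathbb R)$ such that $0\leq\Phi\leq1/4$, $\Phi(t)=t^2$ for $|t|\leq1/4$, and $\Phi$ is constant for $|t|\geq1/2$. Let $A\geq2$ bound $|\Phi'|$ and $|\Phi''|$, and put $a\triangleq1/(64A)$. Take $N$ so large that $\delta,\eta\leq1/8$. We represent $y$ in $[-1/2,1/2]$ and set
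\[
\psi(x)\triangleq a\varepsilon\tau\,\Phi(y/\delta).
\]
By Taylor's formula,
\[
\Delta_N\psi(x)\cdot v=\frac{a\varepsilon}\eta\,\Phi'(y/\delta)\,w+\frac{a\varepsilon}2\sum_{i=1}^2|v_i|\,\Phi''(t_i),\qquad|t_i-y/\delta|\leq\eta .
\]
We claim that $L+\Delta_N\psi\cdot v\geq a\varepsilon/2$ for all $x$ and $v$. Since $r\geq1$, we have $\varepsilon|w|/\eta\leq\varepsilon+|w|^r$.

If $|y|\leq\delta/8$, then $|\Phi'(y/\delta)|\leq1/4$ and $\Phi''(t_i)=2$. Therefore,
\begin{align*}
L+\Delta_N\psi\cdot v&\geq|w|^r-\frac a4\big(\varepsilon+|w|^r\big)+(v_2-1)^2+a\varepsilon v_2\\
&\geq-\frac{a\varepsilon}4+a\varepsilon-\frac{(a\varepsilon)^2}4\geq\frac{a\varepsilon}2 .
\end{align*}
If $|y|>\delta/8$, then $|\sin\pi y|^s\geq(\delta/4)^s\geq\varepsilon/16$. Using $|v_1|+|v_2|\leq4+w^2+B(v)$, we get
\begin{align*}
L+\Delta_N\psi\cdot v&\geq\frac\varepsilon{16}+|w|^r+w^2+B-aA\big(\varepsilon+|w|^r\big)-\frac{aA\varepsilon}2\big(4+w^2+B\big)\\
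&\geq\frac\varepsilon{16}-3aA\varepsilon=\frac\varepsilon{64}\geq\frac{a\varepsilon}2 .
\end{align*}

Thus $\mathcal H_N[\psi]\leq-a\varepsilon/2$. Since $\psi\leq a\varepsilon\tau/4$, the function $\psi+a\varepsilon\big(\frac1{2\lambda}-\frac\tau4\big)$ is a subsolution of \eqref{eq:HJN}. For $\lambda\tau\leq1$, comparison gives $\lambda\vp(0)\geq a\varepsilon/4$.
\end{proof}

If $s\leq r$, then $\tau\leq1$, and this lemma covers all $\lambda\in(0,1]$. For the remaining range, we use an example in which the fluctuations lower the cost.

\begin{lemma}\label{lm:ex2}
Let $1\leq r<s\leq2$. There are a convex superlinear function $G$, locally of smoothness $r$, and a family $(F_\lambda)_{\lambda\in(0,1]}$, bounded in $C^2(\mathbb T^1)$, with the following property. If $N$ is large and $\lambda\tau>1$, then, for the Lagrangian
\[
L(x,v)\triangleq F_\lambda(y)+G(w)+B(v),
\]
one has $u_\lambda(0)-\vp(0)\geq c\lambda^{r/2-1}N^{-r/2}$.
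\end{lemma}
\begin{proof}
Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1/6]$ and to $0$ on $[1/3,\infty)$. For $t\geq0$, put
\begin{align*}
G(w)&\triangleq|w|^r/r,&P(t)&\triangleq\Big(\frac{\lambda t}{r-1}\Big)^{r-1}\chi(t)&&\text{if }r>1,\\
G(w)&\triangleq\max\{|w|,w^2\},&P(t)&\triangleq\chi(t)+(e^{\lambda t}-1)\chi(3t)&&\text{if }r=1 .
\end{align*}
Let $G^*$ be the Legendre transform of $G$. For $r>1$, $G^*(p)=|p|^{r'}/r'$, where $r'=r/(r-1)>2$. For $r=1$, $G^*(p)=(|p|-1)^+$ when $|p|\leq2$, and so $G^*(P(t))=(e^{\lambda t}-1)\chi(3t)$. Define $1$-periodic functions by
\[
U(y)\triangleq-\int_0^{|y|}P(t)\,dt,\qquad F_\lambda(y)\triangleq\lambda U(y)+G^*(P(|y|)),\qquad|y|\leq1/2 .
\]
Both are constant near $y=\pm1/2$. On $[-1/18,1/18]$, direct substitution gives $F_\lambda=0$, and $U$ is concave there. Hence:
\begin{enumerate}[label=(\alph*)]
\item $\|F_\lambda\|_{C^2}\leq C\lambda^r$, and $|F_\lambda(y)|\leq C\lambda^ry^2$ for all real $y$;
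\item $U''\leq C\lambda^{r-1}$ on $\mathbb R$ in the sense of distributions;
\item $U\leq0$ everywhere, and $U(y)\leq-c\lambda^{r-1}|y|^r$ for $|y|\leq1/18$.
\end{enumerate}

Along any absolutely continuous curve, $\lambda U(y)-\frac d{dt}U(y)\leq F_\lambda(y)+G(\dot y)$ almost everywhere. Indeed, this is the Fenchel inequality when $y\notin\mathbb Z$, and both sides vanish at almost every time when $y\in\mathbb Z$. Integrating with the weight $e^{-\lambda t}$, we obtain $u_\lambda(0)\geq U(0)=0$.

Now put $\psi(x)\triangleq U(y)$. Given $x\in\Lambda_N$, let $p$ be a one-sided derivative of $U$ at $y$. Then $\lambda U(y)+G^*(-p)=F_\lambda(y)$. Choose $w$ with $|w|\leq C$ and $G^*(-p)=-pw-G(w)$, and let $v\triangleq(w-1)e_1+e_2$. Then $B(v)=0$, and (b) gives $\Delta_N\psi(x)\cdot v\leq pw+C\lambda^{r-1}h$. Therefore, $\lambda\psi+\mathcal H_N[\psi]\geq-C\lambda^{r-1}h$. By comparison,
\begin{equation}\label{eq:super}
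\vp\leq\psi+C\lambda^{r-2}h .
\end{equation}

Start the chain at $0$ and use the constant control $e_2-e_1$ up to time $T\triangleq1/\lambda$. Denote by $Y_t$ the sum of the first two coordinates of its lift. Then $Y_t/h$ is the difference of two independent Poisson processes of rate $N$, and $\E Y_t^2=2ht$. From \eqref{eq:dynkin}, \eqref{eq:HJN}, \eqref{eq:super} and (a),
\begin{align*}
\vp(0)&\leq\int_0^Te^{-\lambda t}\,\E F_\lambda(Y_t)\,dt+e^{-1}\E U(Y_T)+C\lambda^{r-2}h\\
&\leq e^{-1}\E U(Y_T)+C\lambda^{r-2}h .
\end{align*}
Put $\xi\triangleq\sqrt{h/\lambda}$. At time $T$, the Poisson variables have mean $N/\lambda\geq N$. So the central limit theorem gives $\mathbb P(\xi\leq|Y_T|\leq2\xi)\geq c$ for large $N$. The assumption $\lambda\tau>1$ means that $\xi<\delta$, and $\delta\to0$ as $N\to\infty$. By (c) and the inequality $r<2$, for large $N$,
\[
\vp(0)\leq\lambda^{r-1}\big(C\xi^2-c\xi^r\big)\leq-\frac c2\lambda^{r-1}\xi^r=-\frac c2\lambda^{r/2-1}N^{-r/2}.\qedhere
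\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
The Lagrangians of Lemmas~\ref{lm:ex1} and~\ref{lm:ex2} satisfy (L1)--(L3) with common $g$ and $\ell$, because $(w,v_2,\dots,v_d)$ are linear coordinates on $\rd$. They have smoothness $s$ in $x$ and $r$ in $v$, with constants independent of $\lambda$. Their mixed differences vanish. By the first step in the proof of Lemma~\ref{lm:type}(i), they are of type $(s,r)$ with a common $M$.

Letting $\lambda\to0$ in Lemma~\ref{lm:ex1}, we obtain (i). To prove (ii) for $r<2$, observe that
\[
\gamma_r(N,\lambda)=(\lambda\tau)^{r/2}\lambda^{-1}N^{-\theta}.
\]
So Lemma~\ref{lm:ex1} gives the claim if $\lambda\tau\leq1$. If $\lambda\tau>1$, then $s>r$, and Lemma~\ref{lm:ex2} gives the claim. For $r=2$, we have $\tau\leq1$, and Lemma~\ref{lm:ex1} applies to all $\lambda\in(0,1]$. If in addition $s<2$, then $\theta<1$, and $\gamma_2(N,\lambda)\leq C\lambda^{-1}N^{-\theta}$.
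\end{proof}

\begin{remark}
For $r=1$ and $s>1$, Lagrangian \eqref{eq:ex1} satisfies all the assumptions of \cite{Av}, and $\theta\to1/2$ as $s\to1$. Hence, for $d\geq2$, no exponent larger than $1/2$ is valid for all Lagrangians in Theorem~\ref{th:eff}(ii).
\end{remark}

\begin{remark}
Take $r=1$, $s=2$ and $\lambda=1$ in Lemma~\ref{lm:ex2}. For this fixed Lagrangian, the error in the stationary equation has exact order $N^{-1/2}$, whereas $|\bar H-\HN|=O(N^{-2/3})$. Thus the effective Hamiltonian can converge strictly faster than the solutions at a fixed discount factor.
\end{remark}

\end{document}
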